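# Validating Features Learned from Extended Action Traces Is Undecidable: Sharp Limits for Lifted STRIPS Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIFT algorithm learns a well-formed lifted STRIPS domain by discarding the candidate predicates, or features, that contradict a set of action traces extended with state equalities. Some finite input leaves exactly the valid features, but its size and the decidability of validity were left open. We settle both questions for domains that admit all finite initial states. With bounded action arity, validity is PSPACE-complete for nullary predicates, Ackermann-complete for unary predicates, and undecidable once a single binary predicate is added. In the last case, the input needed has no computable bound in the size of the domain. This holds for SIFT and for every learner that identifies domains up to their extended traces. Validity is in PSPACE for reversible domains of bounded action arity, yet one irreversible action schema makes it undecidable again.

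## Introduction

Gösgens, Jansen, and Geffner (2025) showed how to learn lifted STRIPS domains, predicates included, without observing states. Their algorithm, SIFT, tests candidate features against *extended traces*: action sequences in which some hidden states are declared equal. Their generalization result (Theorem 20) says that some finite set of extended traces eliminates all invalid features. They give no bound on this set, and they raise the possibility that validity is undecidable.

We prove that it is undecidable, and that no computable bound can be added to their theorem. We also locate the boundary, both in predicate arity and in reversibility.

| Hidden domain $D$ | Validity of a feature | Transitions needed |
|---|---|---|
| Reversible | in PSPACE | at most $2^{O(\lvert D\rvert)}$ |
| Nullary predicates | PSPACE-complete | at most $2^{O(\lvert D\rvert)}$ |
| Predicates of arity $\le 1$ | Ackermann-complete | computable, with no primitive recursive bound |
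| One binary predicate added | $\Pi^0_1$-complete | no computable bound |

*Table 1: Results for well-formed domains over all finite instances, with action arity bounded by any fixed $m\ge2$.*

Simulating a Turing machine in STRIPS is not enough for these results. Validity quantifies over all initial states, and an arbitrary initial state can supply whatever atoms a simulation needs in order to cheat. This freedom is so large that it makes it *decidable* whether two domains have the same plain traces. Our main idea is that a single state equality removes the freedom. One trace runs the simulation and leaves receipts for the atoms it consumes. A second trace can produce the same receipts only if the first did not cheat.

After an example, related work, and background, we state the classification and identify the two ways in which a feature can fail. We then give the lower bounds. Proofs are in the appendix.

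## Preview

A workshop has two presses, and one of them is started, once, by the action *left* or *right*. A press puts a permanent mark on unmarked objects, one at a time. The left press can be stopped only after a positive multiple of 100 marks, and the right press only after a positive multiple of 101. The counts are kept in nullary atoms, which must be clear at the start and are cleared on stopping.

Is there a predicate that records whether *left* has been done? No plain trace contradicts this, as *left* never occurs twice. The feature is still invalid, because the presses can mark the same objects and stop in the same state. But this takes 10,100 objects, in a domain with about 200 schemas. The feature passes the test on the full state graph of every smaller instance. We will see that this gap can outgrow every computable function.

## Related Work

**Learning from action traces.** LOCM (Cresswell, McCluskey, and West 2013) is heuristic. SIFT and its extension to implicit action arguments (Gösgens, Jansen, and Geffner 2026) come with theorems asserting that sufficient inputs exist. To our knowledge, the decidability of validity has remained open. The 2025 paper compares domains by their traces and state graphs, while the 2026 paper compares them by plain traces. Our lower bounds concern the first notion, and they show that the two differ.

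**Undecidability in planning.** Plan existence is undecidable with infinitely many objects (Erol, Nau, and Subrahmanian 1995) or with object creation (Corrêa et al. 2024). There the initial state is given, which avoids the difficulty above. D-VAL (Shrinah, Long, and Eder 2021) compares domains over all instances, but it requires a bijection between their predicates.

**Verification.** The 0/1 labelings behind consistent features are the regions of Ehrenfeucht and Rozenberg (1990). Our upper bounds use renaming in the spirit of data independence (Wolper 1986) and the counting abstraction of German and Sistla (1992). Our last reduction describes paths by integer flow and out-degree constraints. Ghosh, Hofman, and Lasota (2023) use such constraints to prove orbit-finite integer programming undecidable.

## Background

Domains are in STRIPS with negation and are *well-formed*: each effect of an action has its complement among the preconditions. The arguments of an atom in a schema are distinct variables, but ground actions may repeat objects. The size $|D|$ is the number of symbols in $D$.

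We identify a state with its true atoms. An instance $P$ consists of any finite set of objects and any initial state. Its rooted, labeled graph of reachable states is $G(P)$. A *plain trace* is an action sequence applicable in some state. A domain is *reversible* if every transition of every instance can be undone by some trace.

The notation $L\Rightarrow R$ describes a schema that requires and deletes the atoms in $L$, and that adds the atoms in $R$ after requiring them to be false. Further preconditions are listed separately. The *inverse* schema swaps $L$ and $R$ and keeps the further preconditions.

## Formulation

A set of extended traces is represented by merging the nodes declared equal.

**Definition 1 (Samples).** A *sample* of $D$ is a finite directed graph labeled with ground actions, each connected component of which has a label-preserving homomorphism into $G(P)$ for some instance $P$ of $D$. A domain $E$ *explains* the sample if its nodes can be assigned states of $E$ so that each edge is a transition of $E$.

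A *feature* $f=\langle k,B\rangle$ has a nonempty set $B$ of action patterns. The pattern $a[t_1,\dots,t_k]$ says that $a(x_1,x_2,\dots)$ changes the atom $f(x_{t_1},\dots,x_{t_k})$. Signs $\sigma:B\to\{0,1\}$ make each change a delete or an add. Let $E_{f,\sigma}$ be the domain over the action names of $D$ that has just these effects, with their complements as preconditions.

**Definition 2 (Validity).** The feature $f$ is *consistent* with a sample if some $E_{f,\sigma}$ explains it, and *valid* in $D$ if it is consistent with every sample of $D$. We write $S(D)$ for the least number of edges in a sample of $D$ with which only valid features are consistent.

This is the characterization of validity in Theorems 19 and 20 of Gösgens et al. (2025). They express consistency through pattern constraints, and the appendix checks that our results hold for that formulation too. Samples are closed under disjoint union, so $f$ is valid iff a single $E_{f,\sigma}$ explains all samples.

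**Definition 3 (Equivalence).** Two domains with the same action names and arities are *equivalent* if they have the same samples.

**Theorem 4 (Classification).** *Fix $m\ge2$, and consider well-formed domains whose actions have at most $m$ arguments. Validity and equivalence are:*

1. *in PSPACE for reversible domains, and PSPACE-complete for domains with nullary predicates. In both cases $S(D)\le 2^{O(|D|)}$.*
2. *Ackermann-complete for domains with predicates of arity at most one. Here $S$ is computable but has no primitive recursive bound in $|D|$.*
3. *$\Pi^0_1$-complete in general, and already with one binary predicate and all others of arity at most one. For that class, $S$ has no computable bound in $|D|$.*

## Clashes and Diamonds

Let $D$ and $E$ share their action names and arities, and let $p$ be a ground atom of $E$. Each ground action acts on the value of $p$. It sends the value to $\bot$ if this value violates one of its preconditions in $E$, and otherwise it applies its effect on $p$, if any. The value $\bot$ is absorbing. An action *flips* $p$ if it has an effect on $p$.

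**Definition 5 (Obstructions).** Let $\pi_0,\pi_1$ be traces of $D$ from a common state. They form a *clash* for $p$ if $\pi_0$ sends $0$ to $\bot$ and $\pi_1$ sends $1$ to $\bot$. They form a *diamond* for $p$ if they end in the same state and their numbers of flips of $p$ differ in parity.

**Theorem 6 (Obstructions).** *The following are equivalent: $E$ explains every sample of $D$; every sample of $D$ is a sample of $E$; no atom of $E$ has a clash or a diamond in $D$.*

A clash is local, since the objects outside $p$ can be replaced by new ones at every step. A diamond is not, since its traces must agree on the final status of every object.

**Theorem 7 (Decidable cases).** *Fix a bound on action arity.*

1. *The existence of a clash is decidable in PSPACE, and a shortest clash has length $2^{O(|D|)}$. The same holds for a plain trace of $D$ that is not a trace of $E$.*
2. *If $D$ is reversible and there is a clash or a diamond, some plain trace of $D$ is not a trace of $E$.*
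3. *If the predicates of $D$ are nullary, the bounds in item 1 hold for diamonds.*
4. *If they have arity at most one, the existence of a diamond reduces in exponential time to reachability in vector addition systems with states (VASS).*

By item 2, plain traces suffice to refute every invalid feature of a reversible domain. This agrees with the finding of Gösgens et al. that plain traces fail in Grid but succeed once cells can be locked again.

## From Machines to Domains

A *buffer machine* $M$ has finitely many states, an alphabet $\Gamma$, and transitions $q\to q'$ that either write a letter to a buffer or read and remove one. We assume $q\ne q'$, which can be ensured by tracking the parity of the number of steps. The machine *accepts* if it can go from $q_0$ to $q_f$, starting and ending with an empty buffer. In that case, $n(M)$ is the least number of writes in such a run. We use three kinds of buffer.

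- **Set.** A letter can be written only when absent. Acceptance is PSPACE-hard, since letters (cell, symbol) can store a bounded tape.
- **Bag.** The buffer is a multiset. Acceptance is VASS reachability, which is Ackermann-complete and hence not primitive recursive (Leroux and Schmitz 2019; Czerwiński and Orlikowski 2021; Leroux 2021).
- **Queue.** Letters are read in the order written. Acceptance is $\Sigma^0_1$-complete, since a queue can store an unbounded tape (Brand and Zafiropulo 1983).

### The Simulation

The domain $D_M$ has the nullary atoms *init*, *ready*, *audit*, *done*, and *free*, and one nullary atom per state of $M$. It has the following schemas, with one write or read schema for each transition $q\to q'$ on a letter $c$.

| | Set | Bag | Queue |
|---|---|---|---|
| begin | $ready\Rightarrow q_0$ | $ready\Rightarrow q_0$ | $ready\Rightarrow q_0,head(x),tail(x)$ |
| write | $q\Rightarrow q',c$ | $q\Rightarrow q',c(x)$ | $q,tail(x)\Rightarrow q',tail^*(x),tail(y),c(x),link(x,y)$ |
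| read | $q,c\Rightarrow q'$ | $q,c(x)\Rightarrow q',c^*(x)$ | $q,head(x),c(x),link(x,y)\Rightarrow q',head^*(x),c^*(x),head(y)$ |
| finish | $q_f\Rightarrow done$ | $q_f\Rightarrow done$ | $q_f,head(x),tail(x)\Rightarrow done,head^*(x),tail^*(x)$ |

We call the unstarred unary atoms *tokens* and the starred ones *receipts*. Each deletion of a token in this table adds its receipt.

### The Audit

The remaining schemas are:

- *work*: $init\Rightarrow ready$, and *skip*: $init\Rightarrow audit$. Both require every nullary atom of $D_M$ other than *init* to be false.
- $stamp_p(x)$: $\ \emptyset\Rightarrow p^*(x)$, requiring *audit* and $\neg p(x)$, for each token predicate $p$.
- *quit*: $audit\Rightarrow done$.
- *Edits*: $\emptyset\Rightarrow p(\bar x)$ and $p(\bar x)\Rightarrow\emptyset$, requiring *free*, for every predicate $p$ except *init* and *free*.

All schemas of $D_M$ except *work* and *skip* also require $\neg init$. The edits play no part in the simulation. They are used only for the bound on sample size.

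Call a state of an instance *ambiguous* if it is reached from the initial state both by a trace with *work* and by a trace without it.

**Theorem 8 (Simulation).** *Some instance of $D_M$ has an ambiguous state iff $M$ accepts, and the initial state can then be taken to be $\{init\}$. For bags and queues, an ambiguous state has at least $n(M)$ letter receipts $c^*(o)$ that the initial state lacks.*

The trace through *work* may consume tokens planted in the initial state. If it does, it leaves a receipt that the trace through *skip* cannot produce, and the two never meet.

## Limits of Generalization

The feature to be tested is simply $f_M=\langle0,\{work[\,]\}\rangle$. Let $D'_M$ extend $D_M$ with a nullary atom *worked*, which is added by *work* and required to be false by *work* and *skip*. Then $f_M$ is a feature of $D'_M$.

**Theorem 9 (Twin domains).** *The domains $D_M$ and $D'_M$ have the same plain traces, and every sample of $D'_M$ is a sample of $D_M$. Moreover:*

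1. *If $M$ does not accept, they have the same state graphs up to isomorphism, and $f_M$ is valid in $D_M$.*
2. *If $M$ accepts, they are inequivalent, and $f_M$ is invalid in $D_M$.*
3. *If $M$ is an accepting bag or queue machine, they have the same state graphs on fewer than $n(M)/|\Gamma|$ objects, and the same samples with fewer than $n(M)/2$ edges.*

By items 1 and 2, the hardness results also hold when equivalence means having the same state graphs, and when validity means being a feature of some domain equivalent in that sense.

The bound on data does not depend on SIFT. A sample $C$ of $D$ is *characteristic* for a learner if the learner returns a domain equivalent to $D$ on every sample of $D$ that contains $C$.

**Theorem 10 (All learners).** *For every computable $g$ there are inequivalent well-formed domains $D,D'$, with action arity at most two and one binary predicate, such that:*

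1. *they have the same state graphs on at most $g(|D|)$ objects, and the same samples with at most $g(|D|)$ edges;*
2. *if a learner has characteristic samples for both, the one for $D$ has more than $g(|D|)$ edges.*

*For primitive recursive $g$, actions and predicates of arity at most one suffice.*

## One Irreversible Action

The domains above have many irreversible schemas. One might hope that the decidability of reversible domains survives if only a few schemas cannot be undone. It does not.

**Theorem 11 (One irreversible schema).** *Validity is undecidable for well-formed domains of action arity at most five in which all schemas but one come with their inverses.*

Steps can now be undone out of order, so the proof uses only the net number of times each action occurs. The irreversible schema forces these numbers to be nonnegative, and this is enough to encode Post's correspondence problem.

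## Discussion

The finite-input guarantee of SIFT cannot be made effective for general domains. Verification on larger instances cannot be made conclusive either, as no computable instance size is always large enough. These are worst-case results, and they are compatible with the small inputs that suffice on the benchmarks.

Our upper bounds use the fact that all initial states are allowed. We do not claim them for domains with legality constraints (Grundke, Röger, and Helmert 2024). The hardness of validity in Theorem 4 persists for any class of instances that includes those with initial state $\{init\}$. We leave open whether the arity in Theorem 11 can be lowered to two.

## Appendix

### Proof of Theorem 6

A clash or diamond is a sample of $D$, drawn from the instance that starts in its first state. The domain $E$ cannot explain it. In a clash, neither initial value of $p$ works. In a diamond, well-formedness makes every flip change the value, so the two final values differ.

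Suppose that there are no clashes or diamonds, and fix an instance $P$ of $D$. For each atom $p$ of $E$, choose a value that no trace from the root sends to $\bot$. After a trace, the value of $p$ is this value plus the number of flips, modulo 2. It therefore depends only on the state reached. This maps $G(P)$ homomorphically into the state graph of the instance of $E$ with the chosen initial values. So every sample of $D$ is a sample of $E$. Finally, $E$ explains its own samples. ∎

**Pattern constraints.** If $E_{f,\sigma}$ explains $T$, then $\sigma$ satisfies the constraints $C_f(T)$ of Gösgens et al., which are necessary conditions for such a labeling.

Conversely, let $\sigma$ satisfy their constraints for two traces with a common first state, and fix an atom $f(o)$. Then no action affects it with both signs, its signs alternate along each trace, and the first signs of the two traces agree when both exist. So the traces are not a clash. If they also share their last state, there are three cases: the last signs agree; only one trace has flips, and its first and last signs differ; or neither has flips. In each case they are not a diamond.

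Both formulations thus give the same valid features. Our upper bounds on samples transfer because they use only clashes and diamonds, and our lower bounds transfer by the first observation.

### Proof of Theorem 7

**1.** Let $m$ bound the action arity. Predicates that occur in no schema can be ignored, so $m$ also bounds predicate arity. Up to renaming, there are polynomially many atoms $p$ of $E$. Fix one, let $X$ be its set of objects, and let $Y$ consist of $m$ other objects.

A *local state* assigns values to the atoms of $D$ over $X$, including the nullary ones. There are $2^{O(|D|)}$ local states. A *local action* is a ground action over $X\cup Y$ whose preconditions in $D$ are not contradictory, with all literals that mention $Y$ dropped.

Every trace gives a local trace: in each action separately, rename the objects outside $X$ injectively into $Y$. Conversely, take two local traces from one local state, and replace $Y$ by entirely new objects at each action occurrence. An atom containing a new object is mentioned by at most one occurrence, so its initial value can be set as that occurrence requires. This gives two traces of $D$ from a common state. Neither translation changes how an action acts on $p$.

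It therefore suffices to search over local states paired with the current value of $p$. This takes polynomial space and paths of length $2^{O(|D|)}$. A sequence fails to be a trace of $E$ iff it sends both values of some atom to $\bot$, and the same search detects this by tracking both values.

**2.** Suppose first that a closed trace $\gamma$ flips $p$ an odd number of times. Its first flip allows at most one initial value $v$, and $\gamma$ sends $v$ to $1-v$ or $\bot$. Hence $\gamma\gamma$ sends both values to $\bot$.

Otherwise, all closed traces are even. Take an obstruction $\pi_0,\pi_1$, and let $\rho$ lead from the end of $\pi_0$ back to its start. The obstruction is not a diamond, as $\pi_0\rho$ or $\pi_1\rho$ would then be closed and odd. So it is a clash. The trace $\pi_0\rho$ sends $0$ to $\bot$, and sends $1$ to $1$ or $\bot$. Thus $\pi_0\rho\pi_1$ sends both values to $\bot$.

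**3.** Here the local states are the full states. Search for two local traces with the same endpoints and different parities.

**4.** The *type* of an object is the set of unary predicates true of it. For each $p$, build a VASS with one counter for each pair of types $(\tau_0,\tau_1)$. This counter holds the number of objects outside $X$ whose current type in trace $i$ is $\tau_i$, for $i=0,1$. The control stores a local state for each trace and the parity of the total number of flips. A run has three phases.

- It chooses two equal local states and increments the counters $(\tau,\tau)$ arbitrarily.
- It repeatedly chooses a trace $i$, a ground action over $X\cup Y$, and a pair of types for each object of $Y$ in the action, such that the preconditions hold in trace $i$. It performs one decrement for each of these objects, then increments the counters of their updated pairs, and updates the control.
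- At some point where the local states are equal and the parity is odd, it stops simulating and decrements the counters $(\tau,\tau)$ arbitrarily.

Objects outside $X$ with the same pair of types are interchangeable, since there are no predicates of higher arity. Hence all counters can reach zero in the third phase iff $p$ has a diamond. The VASS has exponential size, and the choice of $p$ can be made by its first transition. ∎

### Proof of Theorem 8

Let $\pi$ and $\pi'$ lead from the initial state $s$ to $t$, with *work* occurring only in $\pi$. No action adds *init*, and only *work* and *skip* apply while it holds. So $\pi$ starts with *work*, $\pi'$ starts with *skip*, and *init* is the only true nullary atom of $s$. In particular, *free* is false throughout and no edits occur.

After the first action, exactly one of *ready*, *audit*, *done*, and the states of $M$ is true. The only one that both traces can reach is *done*. Thus $\pi$ consists of *work*, *begin*, a path of $M$ from $q_0$ to $q_f$, and *finish*, while $\pi'$ consists of *skip*, some stamps, and *quit*. As $\pi'$ changes no letter, token, or link, each of these has the same value in $s$ and $t$. For sets, this already makes the path an accepting run.

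For bags and queues, we claim:

> (∗) Every token mentioned by $\pi$ is false in $s$, is added exactly once, and is later deleted exactly once.

The trace $\pi$ mentions a token only by changing it, and its net change is zero. So each mentioned token is deleted. Deletion adds a receipt, which must be false beforehand and is never removed. Hence the token is deleted only once. The trace $\pi'$ must add the same receipt by a stamp, which requires the token to be false in $s$. This proves (∗).

For bags, (∗) matches the reads bijectively with earlier writes of the same letter, so the run is accepting.

For queues, consider only the tokens mentioned by $\pi$. By (∗), exactly one *tail* token and one *head* token hold at each point between *begin* and *finish*. The actions that change *tail* are therefore $begin(o_0)$, writes with arguments $(o_0,o_1),\dots,(o_{n-1},o_n)$, and $finish(o_n)$. The $o_j$ are distinct, as no token is added twice. Let $c_j$ be the letter of write $j$, counting from 0.

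We show by induction that read $j$ comes after write $j$, has the letter $c_j$, and moves *head* from $o_j$ to $o_{j+1}$. Its first argument is $o_j$, by the induction hypothesis or, for $j=0$, by *begin*. It deletes a letter token on $o_j$, which by (∗) was added earlier. Only write $j$ adds such a token, which gives the order and the letter. The read also deletes some atom $link(o_j,y)$. This atom has net change zero, so some write adds it, and hence $y=o_{j+1}$.

Finally, $finish(o_n)$ needs $head(o_n)$, so there are exactly $n$ reads and the run is accepting. For both bags and queues, each read adds a new letter receipt, which gives the stated count.

Conversely, simulate an accepting run from $\{init\}$. Use a new object for each write, and one more for *begin* in the queue case. The final state consists of *done* and some receipts. It is also reached by *skip*, the corresponding stamps, and *quit*. ∎

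### Proof of Theorem 9

Forgetting *worked* maps each state graph of $D'_M$ homomorphically into one of $D_M$, which gives the inclusion of samples. If *worked* is initially false, the same traces apply in both domains, because *work* and *skip* can only come first. So the plain traces coincide. In this case the map is an isomorphism unless some state is ambiguous.

Now let *worked* be initially true. If *init* is false, the map is again an isomorphism. If *init* is true, the graph is a single node, which is also the graph of $D_M$ from $\{init,free\}$. Hence the domains have the same state graphs over any set of objects that admits no ambiguous state. With Theorem 8, this proves item 1. It also proves the first half of item 3, as each object carries at most $|\Gamma|$ letter receipts.

If $M$ accepts, the two traces to an ambiguous state form a diamond for $f_M$ under either sign, and for *worked*. This proves item 2.

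For the second half of item 3, take a connected sample of $D_M$ with fewer than $n(M)/2$ edges, mapped into $G(P)$. Suppose that its image has no ambiguous state. Add *worked* to those states of the image that are reached through *work*. This maps the sample into the corresponding graph of $D'_M$.

Suppose instead that the image has an ambiguous state $t$. Then *free* is false, and each edge adds at most two receipts and removes none. By Theorem 8, the undirected distance from $t$ to the root is at least $n(M)/2$. So the image avoids the root, *init* is false throughout the image, and the sample has no *work* or *skip* edge. Add *free* to all states of the image. Every edge is still a transition of $D'_M$, and the edits make these states reachable from one another. They therefore lie in one state graph of $D'_M$. ∎

### Proof of Theorem 10

Some accepting queue machine satisfies
$$n(M)>(2+|\Gamma|)\,g(|D_M|).$$
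Otherwise, acceptance could be decided by trying all runs whose length is at most twice the right-hand side. Take $D=D_M$ and $D'=D'_M$. Theorem 9 gives inequivalence and item 1.

Item 2 follows by the usual argument for characteristic samples (de la Higuera 1997). Let $C$ and $C'$ be characteristic for $D$ and $D'$. If $C$ had at most $g(|D|)$ edges, their disjoint union would be a sample of both domains. The learner's output on it would then be equivalent to both, which is impossible.

For primitive recursive $g$, use bag machines. Failure of the displayed inequality for all accepting bag machines would make VASS reachability primitive recursive. ∎

### Proof of Theorem 4

By Theorem 6, $f$ is valid iff some $E_{f,\sigma}$ has no clash or diamond in $D$. Two domains are equivalent iff there is none in either direction. Obstructions can be enumerated and checked, so both problems are in $\Pi^0_1$. The other complexity upper bounds follow from Theorem 7 and the Ackermann upper bound for VASS reachability.

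There are $2^{O(|D|)}$ pairs $(f,\sigma)$. The disjoint union of one obstruction for each pair that has one refutes all invalid features. With Theorem 7, this gives the exponential bounds on $S$.

For predicates of arity at most one, the same union can be computed, giving a computable bound on $S(D)$. To compute $S(D)$ exactly, enumerate the graphs within this bound up to renaming. It remains to decide whether a connected graph $T$ is a sample. Use the VASS of Theorem 7, with $X$ the objects named in $T$, with one trace for each node of $T$, and with counters for tuples of types. Enter the third phase when the local states make every edge of $T$ a transition. The actions of $T$ do not touch other objects, so each of these must end with the same type in all traces, which is what the third phase checks.

The map $M\mapsto(D_M,D'_M,f_M)$ is computable in polynomial time. Theorem 9, applied to sets, bags, and queues, gives the three hardness results. For accepting bag and queue machines, it also gives $S(D_M)\ge n(M)/2$: every smaller sample is a sample of $D'_M$, and so is consistent with the invalid feature $f_M$. Choosing $M$ as in the proof of Theorem 10 gives the lower bounds on $S$. ∎

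### Proof of Theorem 11

Consider a finite automaton whose transitions $q\to q'$, with $q\neq q'$, each append a letter to an *upper* or a *lower* word. A path from $q_0$ to $q_f$ is *balanced* if its two words are equal. The existence of a balanced path is undecidable (Post 1946). Indeed, given pairs of nonempty words $(u_i,v_i)$, the automaton can spell $u_i$ above and $v_i$ below for any nonempty sequence of indices.

**The domain.** There are four nullary *modes* $A,B,R,Z$ and two nullary atoms *go* and *started*. Write $(\mu,b)$ for the condition that $\mu$ is the only true mode and *go* has value $b$. The irreversible schema is
$$erase(x,y,z,w):\quad go,\ rec(x,y,z,w)\Rightarrow\emptyset .$$
All the following schemas come with their inverses. Five nullary schemas require the condition on the left and establish the one on the right:

- *work*: $(B,1)\to(A,1)$;
- *enter*: $(A,0)\to(R,0)$;
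- *arm*: $(R,0)\to(R,1)$;
- *leave*: $(R,0)\to(Z,1)$;
- *join*: $(Z,0)\to(B,0)$, which also requires and deletes *started*.

The *tiles* have arguments $(x,y,z,w,w')$ and require $(R,0)$. With two new letters $\vdash$ and $\dashv$, they are:

- start: $\emptyset\Rightarrow started,\ q_0(x,y),\ U_\vdash(z,x),\ V_\vdash(z,y),\ out(z)$;
- for each upper transition on $c$: $\ q(x,y)\Rightarrow q'(z,y),\ U_c(x,z),\ out(x)$;
- for each lower transition on $c$: $\ q(x,y)\Rightarrow q'(x,z),\ V_c(y,z)$;
- end: $q_f(x,y)\Rightarrow U_\dashv(x,z),\ V_\dashv(y,z),\ out(x)$.

Each tile $\alpha$ also adds the *records* $rec(x,y,z,w)$ and $rec(x,y,z,w')$, after requiring them to be false. It has the static preconditions $left(w)$, $\neg left(w')$, $kind_\alpha(x,y,z)$, and $\neg kind_\beta(x,y,z)$ for every other tile $\beta$.

The *cleanup* schemas require $(Z,0)$. They are $out(x)\Rightarrow\emptyset$ and, for every letter $c$ including the new ones, $U_c(x,y),V_c(x,y)\Rightarrow\emptyset$.

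Let $f=\langle0,\{work[\,],work^{-1}[\,]\}\rangle$. We show that $f$ is invalid iff there is a balanced path.

**From a balanced path to a diamond.** Let the common word have length $n$, and take objects $o_{-1},\dots,o_{n+1}$. Use the start tile on $(o_0,o_0,o_{-1})$. After $i$ upper and $j$ lower letters, use the next transition's tile on $(o_i,o_j,o_{i+1})$ if it is upper, and on $(o_i,o_j,o_{j+1})$ if it is lower. Use the end tile on $(o_n,o_n,o_{n+1})$. Always take $w=o_{-1}$ and $w'=o_0$. The triples are distinct, so the static atoms can be chosen to permit all these tiles.

The initial state has these static atoms, the condition $(B,1)$, and one spare record on an unused triple. One trace just erases the spare record. The other does *work*, erases the spare record, and does *enter* and the tiles. It then erases the new records, each after *arm* except the last, which is erased after *leave*. It ends with cleanup and *join*. Both traces reach the state consisting of $B$ and the static atoms. They form a diamond for every choice of signs.

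**From invalidity to a balanced path.** Group the conditions into three stages:
$$\mathrm I=\{(A,1),(B,1)\},\quad \mathrm{II}=\{(A,0),(R,0),(R,1),(Z,1)\},\quad \mathrm{III}=\{(Z,0),(B,0)\}.$$
Only *erase* changes the stage, and it never lowers it. In a state without a unique mode, only *erase* can apply.

Give *work* the sign 1 and its inverse the sign 0. Then $f$ is flipped only in stage I, where its value can be taken to be that of $A$. So there is no clash, and invalidity gives a diamond, which must start in stage I. The parity of a trace is determined by its last mode in stage I. Hence one trace $\pi$ leaves stage I from $(A,1)$, the other trace $\pi'$ leaves it from $(B,1)$, and both end in stage III. In particular, $\pi'$ has exactly one *erase*, and no tiles or inverse tiles.

For a tile $\alpha$ and a triple $\bar o$, let $N(\alpha,\bar o)$ be the number of actions $\alpha(\bar o,\cdot,\cdot)$ in $\pi$ minus the number of their inverses. By well-formedness, the change of an atom along a trace equals its number of adds minus its number of deletes. We compare these changes along $\pi$ and $\pi'$.

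1. Let $e$ and $e'$ count the actions $erase(\bar o,\cdot)$ in $\pi$ and $\pi'$. A tile adds two distinct records, so $2\sum_\alpha N(\alpha,\bar o)=e-e'\ge-1$. The *kind* preconditions allow at most one nonzero term. By integrality, every $N(\alpha,\bar o)\ge0$. Call the tile $(\alpha,\bar o)$ *used* if this number is positive.

2. The trace $\pi$ enters stage III in mode $Z$, and $\pi'$ enters it in mode $B$. They end in the same mode, so the net count of *join* is one larger in $\pi$. The atom *started* then gives $\sum_{\bar o}N(\text{start},\bar o)=1$.

3. Only tiles and their inverses change the atoms $q(x,y)$. So $N$ is a nonnegative flow, conserved at each of these atoms, with one unit entering through a start tile. Hence there is a chain of used tiles from the start tile to an end tile, each deleting the $q$-atom added by its predecessor. It follows a path from $q_0$ to $q_f$, with words $u$ and $v$. Viewed as labeled edges, its $U$-atoms and its $V$-atoms form walks labeled ${\vdash}u{\dashv}$ and ${\vdash}v{\dashv}$ from the same object.

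4. All tiles occur in stage II, where nothing else changes *out*. During this stage, $out(x)$ increases by at most one. So at most one used tile adds a $U$-atom with first argument $x$.

5. Only tiles and their inverses change the difference between the values of $U_c(x,y)$ and $V_c(x,y)$. This difference is unchanged along $\pi'$, and so has net change zero along $\pi$. Thus, if a used tile adds $V_c(x,y)$, some used tile adds $U_c(x,y)$.

By 4 and 5, both walks in 3 run in one labeled graph of out-degree at most one. They start at the same object, so one label sequence is a prefix of the other. Since $\dashv$ occurs only at their ends, $u=v$, and the path is balanced. ∎
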